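\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem,float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\eps{\varepsilon}
\def\e{\mathrm{e}}
\def\dif{\mathrm{d}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\mZ{{\mathbb Z}}
\def\cC{{\mathcal C}}
\def\cN{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\fm{{\mathfrak m}}
\def\fn{{\mathfrak n}}
\def\fs{{\mathfrak s}}
\def\sT{{\mathsf T}}
\def\1{{\mathbf 1}}
\def\<{\langle}
\def\>{\rangle}
\def\geq{\geqslant}
\def\leq{\leqslant}
\allowdisplaybreaks

\begin{document}

\title[Zero-Order Optimization in Optimal Running Time]
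{Sampling-Based Zero-Order Optimization in Optimal Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the global minimization of a possibly discontinuous function $U$ on $\mR^d$ for which $U(x)-U(x_*)$ lies between $\kappa_0|x-x_*|^m$ and $\kappa_1|x-x_*|^m$. Let $\rho=(\kappa_1/\kappa_0)^{1/m}$ and $K=(\rho+\rho^{-1})/2$. We construct a sampling-based algorithm that only compares values of $U$, and prove three facts about it.
(i) Optimal running time: its total time, including all computation between evaluations, is $K^{(1+o(1))d}$ up to polynomial factors, uniformly in $\rho$, and the base $K$ cannot be lowered.
(ii) Advantage over Gibbs sampling: for fixed $\rho$ it is exponentially faster than drawing one sample from the Gibbs measure, which needs order $\rho^d$ evaluations at every temperature.
(iii) Sharp tractability: it runs in polynomial time and linear memory when $\log\rho=O(\sqrt{\log d/d})$, and outside this range no algorithm is polynomial.
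The main tool is a resampling method that arranges an exponentially large population into nearly diametral pairs in almost linear time.
\end{abstract}

\maketitle

\section{Introduction}

Zero-order optimization is the search for a minimizer of a function from its values alone. It is used when the objective comes from a simulation or an experiment, and when the objective is too rough for derivatives to be informative. Since an arbitrary function can hide its minimum anywhere, every guarantee rests on some global assumption. A natural one is that the landscape is a funnel, with no restriction on how rugged its walls are.

Precisely, let $d\geq2$ and let $U:\mR^d\to\mR$ be a measurable function such that, for some $0<\kappa_0<\kappa_1$, some $m>0$ and an unknown point $x_*$,
\begin{align}\label{Growth}
\kappa_0|x-x_*|^m\leq U(x)-U(x_*)\leq\kappa_1|x-x_*|^m,\qquad x\in\mR^d.
\end{align}
Given $|x_*|\leq R$, the task is to find a point within distance $\eps$ of $x_*$. We write
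\begin{align}\label{Par}
\rho:=\Big(\frac{\kappa_1}{\kappa_0}\Big)^{1/m},\qquad K:=\frac{\rho+\rho^{-1}}2,\qquad \tau:=\frac{\rho^2-1}{\rho^2+1},
\end{align}
so that $1<K<\rho$, $1-\tau^2=K^{-2}$ and $(1+\tau)/(1-\tau)=\rho^2$.

Earlier approaches to this problem and its relatives fall into four groups:
\begin{itemize}
\item \textbf{Gibbs Sampling:} Zhang \cite{Zh25} proposed to sample from $\mu_\theta(\dif x)\propto\e^{-\theta U(x)}\dif x$ by a diffusion with Monte Carlo drift, and to zoom in on the best sample. Under \eqref{Growth}, \cite[Corollary 2.9]{Zh25} bounds the error of the best of $N$ exact samples, and the bound is small for large $\theta$ and $N\gg\rho^d$. The sampler is analyzed separately, and the running time of the complete method is not determined.

\item \textbf{Weighted Averaging:} For $m=2$, Luo, Xu and Rabitz \cite{LXR20} proved linear convergence of Gibbs-weighted averages of Gaussian samples, with sample size bounds exponential in $d$. Yi, Pan, Shi and Qu \cite{YPSQ26} analyzed such averages under local strong convexity and a tail condition.

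\item \textbf{Covering Methods:} Successively refined nets also converge linearly \cite{Mu11,MN25}. Cabello and Giannopoulos \cite{CG24} studied the search for a target from $\rho$-approximate distances, which is the case $m=1$ with known $\kappa_0$ and $U(x_*)$. Their nets have at most $(5\rho)^d$ points per scale. For $\rho\geq4$ they proved a lower bound of roughly $(\rho/4)^{d-1}$ on the relative length of the search path.

\item \textbf{Approximately Convex Optimization:} Algorithms and lower bounds for convex functions observed with adversarial errors are given in \cite{BLNR15,SV15,RL16}. These works mainly ask how large an error is compatible with polynomial cost.
\end{itemize}

The question behind \cite{Zh25} is how far sampling and zooming can reduce the dependence on the dimension when no regularity is available. We answer it for the class \eqref{Growth}, in terms of total running time. To our knowledge, the literature contains no algorithm for this class with an exponential base below $\rho$. Running time counts arithmetic operations and elementary functions of real numbers, memory accesses, random bits, Gaussian variables and comparisons of two values of $U$, each at unit cost.

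\begin{theorem}\label{Main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Its input is $d$, $\rho$, $R$, $\eps\in(0,R/2]$ and $\delta\in(0,1/2]$, and it accesses $U$ only through comparisons. For every $U$ satisfying \eqref{Growth} with $|x_*|\leq R$, it returns a point within distance $\eps$ of $x_*$ with probability at least $1-\delta$. With $L:=\lceil\log_2(R/\eps)\rceil$, its running time is at most
\begin{align}\label{Time}
d^C\,K^d\exp\Big(C\min\big\{d\log^3\rho,\ d^{3/4}\log(\rho d)\big\}\Big)\,L\log(L/\delta).
\end{align}
In particular, the time is at most $d^CK^{(1+\epsilon_d)d}L\log(L/\delta)$, where $\epsilon_d=O(d^{-1/12}\log d)$ does not depend on $\rho$.
\end{theorem}

Two elementary lower bounds, proved in Section \ref{sec:lower}, show what this achieves:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Optimal running time:} Every algorithm needs order $K^d$ evaluations. Hence unlimited computation between evaluations would not improve the exponent in Theorem \ref{Main}.
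\item \textbf{Advantage over Gibbs sampling:} One approximate sample from $\mu_\theta$ needs order $\rho^d$ evaluations, even if $x_*$ is known. For $m=2$ and $\kappa_1=2\kappa_0$, the two bases are $K\approx1.061$ and $\rho\approx1.414$.
\item \textbf{Sharp tractability:} Polynomial time is possible exactly when $\log\rho=O(\sqrt{\log d/d})$ (Corollary \ref{Poly}). Polynomial Gibbs sampling requires $\log\rho=O(\log d/d)$.
\end{enumerate}

\subsection{Intuitive Foundation}
The algorithms use only the following consequence of \eqref{Growth}:
\begin{align}\label{Comp}
|z-x_*|>\rho|x-x_*|\quad\Longrightarrow\quad U(z)>U(x).
\end{align}
Regard a point $x$ as the guess that $|x-x_*|\leq r$. If two guesses are more than $2Kr$ apart, then one comparison, at two points of the segment between them, refutes one of the two (Lemma \ref{Duel}). We call this a \textit{duel}. By the isodiametric inequality, any set whose volume exceeds that of $K^d$ balls of radius $r$ contains such a pair. This suggests keeping a population of about $K^d$ guesses, decreasing $r$ slowly, and removing the surplus by duels.

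The difficulty is that the isodiametric inequality concerns solid sets, while a population of this size is very sparse. Among $K^d$ random points of a ball of radius $Kr$, a typical point has its farthest neighbor at distance about $Kr\sqrt{2+2\tau}$, which is less than $2Kr$. A net that supplies the missing length is exponentially larger, and an exhaustive search for partners squares the cost. Either expense destroys the base $K$.

\subsection{Sampling via Blockwise Resampling and Monte Carlo Drift}
Our solution is to construct the partners. We split the coordinates into about $d^{1/4}$ blocks. A very fine grid in a single block has subexponential size. We show that in one block a sparse population can be replaced by a bounded density on the fine grid, of the same mass, that covers every ball almost as well. This density is then sampled again, at points chosen in distant pairs. Repeating the operation block after block pairs up a sufficient part of the population, and at no time is more than one block of a table held at fine resolution. The blocks only organize the computation; no separability of $U$ is assumed.

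Two classical ideas enter here. The replacement of a sparse set by a bounded density is a form of the dense model theorem of Green and Tao \cite{GT08}, and we prove it by duality as in \cite{Go10,RTTV08}. Matching one block at a time follows Knothe's proof of the Brunn--Minkowski inequality \cite{Kn57}.

When $\rho$ is very close to $1$, the subexponential overhead of this method exceeds $K^d$. There we use a second sampler, based on a Monte Carlo drift of the kind used in \cite{Zh25}. We show that at a random point, with probability about $K^{-d}$, the drift is so well aligned with $x_*$ that comparisons can exploit it.

\subsection{Zooming Algorithm}
Both samplers are used through the following notion. A \textit{trial} is a randomized procedure that produces a finite list of points such that, whenever \eqref{Comp} holds with $|x_*|\leq1$, the list contains a point within distance $1/(2\rho)$ of $x_*$ with probability at least $1/2$.

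\begin{algorithm}[H]
\caption{Zooming by Repeated Trials}\label{AlgZoom}
\begin{algorithmic}[1]
\State $c\gets0$, $r\gets R$
\For{$t=1,\dots,L$}
\State Run $\lceil\log_2(L/\delta)\rceil$ independent trials for $x\mapsto U(c+rx)$
\State Let $x$ minimize $U(c+rx)$ over the origin and all listed points
\State $c\gets c+rx$, $r\gets r/2$
\EndFor
\State \textbf{Output:} $c$
\end{algorithmic}
\end{algorithm}

If $|x_*-c|\leq r$ and one trial succeeds, then \eqref{Comp} gives $|c+rx-x_*|\leq r/2$. Thus the output is within $\eps$ of $x_*$ with probability at least $1-\delta$, and it remains to construct fast trials.

\subsection{Organization and Notations}
The proofs are arranged as follows:
\begin{itemize}
\item Section \ref{sec:lower} gives the two lower bounds.
\item Section \ref{sec:drift} constructs a trial from the Monte Carlo drift.
\item Section \ref{sec:block} develops the resampling method in one block.
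\item Section \ref{sec:alg} constructs a trial for every $\rho$ and proves Theorem \ref{Main}.
\end{itemize}
We write $B(y,r)$ for a closed Euclidean ball and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change from line to line. Besides Hoeffding's inequality, the minimax theorem and the polynomial solvability of linear programs, we use these standard facts:
\begin{itemize}
\item (Gaussian concentration) If $F$ is $a$-Lipschitz and $\xi\sim\cN(0,I_d)$, then $\mP(F(\xi)\leq\mE F(\xi)-t)\leq\e^{-t^2/(2a^2)}$ for $t\geq0$.
\item (Brunn--Minkowski) For nonempty compact $A,A'\subset\mR^\ell$, ${\rm vol}(A+A')^{1/\ell}\geq{\rm vol}(A)^{1/\ell}+{\rm vol}(A')^{1/\ell}$.
\item (Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT91}) Let $c_1,\dots,c_n$ be i.i.d.\ in a finite set, $\cU$ a bounded class of functions on that set, and $\varphi$ a $1$-Lipschitz function with $\varphi(0)=0$. With independent random signs $\epsilon_i$, for $s>0$,
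\begin{align}\label{LT}
\mE\exp\Big(s\sup_{u\in\cU}\Big|\sum_{i}\big[\varphi(u(c_i))-\mE\varphi(u(c_i))\big]\Big|\Big)
\leq\mE\exp\Big(4s\sup_{u\in\cU}\Big|\sum_i\epsilon_iu(c_i)\Big|\Big).
\end{align}
\end{itemize}

\section{Lower bound estimates for optimization and Gibbs sampling}\label{sec:lower}

Both estimates in this section hide the relevant part of $U$ behind a radial function, a familiar device (compare \cite{RL16,CG24}). The algorithms may be randomized and adaptive, and may use the exact values of $U$.

\begin{lemma}\label{Low1}
Let $\eps\leq R/K$. Suppose that an algorithm makes at most $N$ evaluations and, for every $U$ satisfying \eqref{Growth} with $|x_*|\leq R$, returns a point within $\eps$ of $x_*$ with probability at least $1/2$. Then $2N+1\geq K^d/2$.
\end{lemma}
\begin{proof}
By scaling we may take $R=1$. Let $H(x):=(1+\tau)(1+|x|^2)$. For $|y|\leq1$, let $D_y(x)$ be the point of the interval $[\,|x-y|^2,\rho^2|x-y|^2]$ nearest to $H(x)$. Then $U_y:=\kappa_0D_y^{m/2}$ satisfies \eqref{Growth} with $x_*=y$. For $s=\pm\tau$ we have
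$$
|y-sx|^2=(1-s)|y|^2+s|x-y|^2-s(1-s)|x|^2.
$$
Hence $|y-sx|^2\geq K^{-2}=1-s^2$ implies $s|x-y|^2\geq s(1-s)(1+|x|^2)$. If this holds for both signs, then
$$
(1-\tau)(1+|x|^2)\leq|x-y|^2\leq(1+\tau)(1+|x|^2),
$$
that is, $D_y(x)=H(x)$.

Fix the random choices of the algorithm and run it on $\kappa_0H^{m/2}$. It queries $x_1,\dots,x_N$ and outputs $\hat x$. Its run on $U_y$ is the same unless $y$ lies in one of the $2N$ balls $B(\pm\tau x_i,1/K)$. So it can succeed only if $y$ lies in one of these or in $B(\hat x,1/K)$. For $y$ uniform in $B(0,1)$ this has probability at most $(2N+1)K^{-d}$.
\end{proof}

\begin{lemma}\label{Low2}
Let $\theta>0$. Suppose that an algorithm makes at most $N$ evaluations and, for every $U$ satisfying \eqref{Growth} with $x_*=0$, has an output law within total variation distance $1/4$ of $\mu_\theta$. Then $N+1\geq\rho^d/4$.
\end{lemma}
\begin{proof}
Let $V$ be an open circular cone with a uniformly random axis that occupies the fraction $\rho^{-d}$ of the unit sphere. Put $U=\kappa_0|x|^m$ on $V$ and $U=\kappa_1|x|^m$ elsewhere. Since $\int_0^\infty\e^{-\theta\kappa s^m}s^{d-1}\dif s$ is proportional to $\kappa^{-d/m}$, we have $\mu_\theta(V)=1/(2-\rho^{-d})\geq1/2$. So the output lies in $V$ with probability at least $1/4$. This can happen only if $V$ contains a query or the output of the run on $\kappa_1|x|^m$, an event of probability at most $(N+1)\rho^{-d}$.
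\end{proof}

\begin{remark}\rm
For other function classes, separations between sampling and optimization are known in both directions \cite{MCJFJ19,Ta19}.
\end{remark}

\section{Sampling search directions via Monte Carlo drift}\label{sec:drift}

In this section we assume
\begin{align}\label{Small}
\lambda:=\max\{\log\rho,\ 10/\sqrt d\}\leq1/500,
\end{align}
and we use \eqref{Comp} with $\e^\lambda$ in place of $\rho$. Put
$$
T:=\lambda\sqrt d,\qquad\sigma:=75\lambda+4T^{-2},\qquad A:=\sigma T^2=75d\lambda^3+4,\qquad n:=\lceil d^2\e^A\rceil.
$$
Then $T\geq10$, $750/\sqrt d\leq\sigma\leq1/5$ and $4\leq A\leq d/10$.

Fix a center $c$ and a radius $r$. For $x\neq0$, let $\chi(x)$ indicate that the direction of $x$ is no better than its opposite:
$$
\chi(x):=\1\big\{U(c+rx/|x|)\geq U(c-rx/|x|)\big\}.
$$
With independent $g,\xi_1,\dots,\xi_n\sim\cN(0,I_d)$, define the Monte Carlo drift at $g$ and its direction by
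\begin{align}\label{Drift}
v:=-\frac1n\sum_{i=1}^n\xi_i\,\chi(g+\sqrt\sigma\xi_i),\qquad w:=v/|v|.
\end{align}
If $v=0$, let $w$ be any unit vector.

\begin{lemma}\label{Dir}
Let $y:=(x_*-c)/r$. If $1-2/d\leq|y|\leq1$, then
$$
\mP\big(\<w,y\>\geq3\lambda\big)\geq d^{-2}\e^{-T^2/2-8A}.
$$
\end{lemma}
\begin{proof}
Let $\omega:=y/|y|$ and $\alpha:=\lambda/(1-2/d)$. If a unit vector $z$ has $\<z,y\>>\lambda$, then $2\<z,y\>/(1+|y|^2)>\tanh\lambda$, and so $|z+y|>\e^\lambda|z-y|$. By \eqref{Comp},
\begin{align}\label{Cones}
\chi(x)=0\ \text{ if }\<x,\omega\>>\alpha|x|,\qquad\chi(x)=1\ \text{ if }\<x,\omega\><-\alpha|x|.
\end{align}
For $\xi\sim\cN(0,I_d)$, define
$$
\phi(z):=\mE\chi(z+\sqrt\sigma\xi),\qquad b(z):=-\mE\big[\xi\,\big|\,\chi(z+\sqrt\sigma\xi)=1\big].
$$
The function $\phi$ is smooth and positive, and $b=-\sqrt\sigma\,\nabla\log\phi$. For an event $E$, Jensen's inequality gives $\mE[\psi|E]\leq\log\mE\e^\psi-\log\mP(E)$. Taking $\psi=-\<b(z),\xi\>$ and $\psi=|\xi|^2/4$, we find that whenever $\phi(z)\geq\e^{-A}$,
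\begin{align}\label{Jen}
|b(z)|\leq\sqrt{2A},\qquad\mE\big[|\xi|^2\,\big|\,\chi(z+\sqrt\sigma\xi)=1\big]\leq2d\log2+4A\leq2d.
\end{align}

Write $g=s\omega+g_\perp$ with $g_\perp\perp\omega$. By Markov's inequality, $|g_\perp|^2\leq d$ with probability at least $1/d$. Fix such a $g_\perp$, and put
$$
u(s):=-\log\phi(s\omega+g_\perp),\qquad S:=(1+5\sigma)T\leq2T.
$$
For $x=\pm S\omega+g_\perp+\sqrt\sigma\xi$, since $S^2/d\leq4\lambda^2\leq\sigma$,
$$
\alpha\,\mE|x|\leq\frac{T\sqrt{1+2\sigma}}{1-2/d}\leq(1+2\sigma)T.
$$
Thus $\pm\<x,\omega\>-\alpha|x|$ has mean at least $3\sigma T$. It is a $2\sqrt\sigma$-Lipschitz function of $\xi$, so it is positive with probability at least $1-\e^{-A}$. By \eqref{Cones},
$$
u(S)\geq A,\qquad u(-S)\leq1.
$$

Let $s_1$ be the first point of $[-S,S]$ at which $u=A$. On $[-S,s_1]$ the bounds \eqref{Jen} apply, and $u'=\<b,\omega\>/\sqrt\sigma\leq\sqrt2\,T$. Let $I$ be the set of $s\in[-S,s_1]$ with $u'(s)\geq A/(4S)$. Then
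$$
\frac{3A}4\leq\int_{-S}^{s_1}u'(s)\dif s\leq\frac A2+\sqrt2\,T|I|,
$$
so $|I|\geq1/(\sqrt2T)$. The standard Gaussian variable $s$ therefore lies in $I$ with probability at least $\e^{-S^2/2}/(4T)$. In that case
$$
\<b(g),\omega\>\geq\frac{\sqrt\sigma A}{4S}\geq\frac{\sigma\sqrt A}8.
$$

Given such a $g$, the vector $v/\phi(g)$ has mean $b(g)$. By \eqref{Jen}, its mean square error is at most $2d/(n\phi(g))\leq2/d$. With probability at least $1/2$ the error is at most $2/\sqrt d\leq\sigma\sqrt A/16$, and then
$$
\<w,y\>\geq\Big(1-\frac2d\Big)\frac{\sigma\sqrt A/16}{\sqrt{2A}+\sigma\sqrt A/16}\geq\frac\sigma{25}\geq3\lambda.
$$
The product of the three probabilities is at least $\e^{-S^2/2}/(8dT)$. Since $8T\leq d$ and $S^2/2\leq T^2/2+8A$, the lemma follows.
\end{proof}

The next algorithm tests each direction at the full radius, but moves only a small fraction of that radius. In evolution strategies such steps are known as rescaled mutations \cite{Be98}.

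\begin{algorithm}[H]
\caption{Trial via Monte Carlo Drift}\label{AlgDrift}
\begin{algorithmic}[1]
\State $c\gets0$, $r\gets1$, $N\gets\lceil d^3\e^{T^2/2+8A}\rceil$
\For{$t=1,\dots,3d^2$}
\State Draw $w_1,\dots,w_N$ independently according to \eqref{Drift}
\State Let $w$ be one of them that minimizes $U(c+rw)$
\State $c\gets c+rw/d$, $r\gets r\sqrt{1-d^{-2}}$
\EndFor
\State \textbf{Output:} $c$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThDrift}
Under \eqref{Small}, Algorithm \ref{AlgDrift} is a trial. It runs in time $d^CK^d\e^{Cd\log^3\rho}$ and stores $O(d)$ numbers.
\end{theorem}
\begin{proof}
We show that each iteration preserves $|x_*-c|\leq r$ with probability at least $1-\e^{-d}$. Let $y=(x_*-c)/r$. We need $|y-w/d|^2\leq1-d^{-2}$, which is automatic if $|y|<1-2/d$. Otherwise, by Lemma \ref{Dir}, with probability at least $1-\e^{-d}$ some $w_i$ has $\<w_i,y\>\geq3\lambda$. By \eqref{Comp}, $|w-y|^2\leq\e^{2\lambda}|w_i-y|^2$. Expanding the squares gives
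$$
\<w,y\>\geq3\lambda\e^{2\lambda}-(\e^{2\lambda}-1)\geq\lambda\geq1/d,
$$
and the required inequality follows. The final radius is at most $\e^{-3/2}<1/(2\rho)$, and the failure probability is at most $3d^2\e^{-d}\leq1/2$.

The time is $O(d^3Nn)\leq d^C\e^{T^2/2+9A}$. Since $K=\cosh(\log\rho)$ and $\log\cosh t\geq t^2/2-t^4/12$, we have $T^2/2+9A\leq d\log K+Cd\log^3\rho+C$. Only the center, the current sum \eqref{Drift} with its base point, and the best direction so far need to be stored.
\end{proof}

\section{Resampling a population in one block}\label{sec:block}

From now on $\rho>1$ is arbitrary and $d\geq d_0$, a sufficiently large absolute constant. Let $P$ be the power of two with $\rho d\leq P<2\rho d$, and put
$$
k:=\lceil d^{1/4}\rceil,\qquad h:=P^{-10},\qquad\eta:=P^{-5k^2}.
$$
Split $\mR^d=\mR^{d_1}\times\cdots\times\mR^{d_k}$ with $|d_j-d/k|<1$. In this section we fix one block and call its dimension $\ell$, so that $k^3/2\leq\ell\leq2k^3\leq P/7$. We also fix a radius $r\in[(2P)^{-1},P^2]$. Define the fine grid, the possible centers and the discrete balls by
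$$
G:=h\mZ^\ell\cap[-2P^2,2P^2)^\ell,\qquad Y:=G\cap B(0,2),\qquad B_y:=G\cap B(y,r),\quad y\in Y.
$$
The cardinality $|G|$ is a power of two. All the sets $B_y$ have the same cardinality $\beta$, and
\begin{align}\label{Sizes}
P^{8\ell}\leq\beta\leq|G|\leq P^{13\ell}.
\end{align}
The \textit{cell} of $x\in G$ is $x+[0,h)^\ell$. The union $\widetilde B_y$ of the cells of the points of $B_y$ satisfies
\begin{align}\label{Cells}
B(y,r-h\sqrt\ell)\subset\widetilde B_y\subset B(y,r+h\sqrt\ell),\qquad h\sqrt\ell\leq P^{-8}r.
\end{align}

A \textit{codebook} is a sequence $\cC=(c_1,\dots,c_n)$ in $G$ whose length divides $|G|$. We attach to it
$$
M:=\frac{n\beta}{|G|},\qquad\nu_\cC:=\frac1M\sum_{i=1}^n\delta_{c_i}.
$$
The grid $G$ is itself a codebook, with $M=\beta$. A \textit{random codebook} consists of $n$ independent uniform points of $G$, where $n$ is the power of two for which $\eta^{-3}\leq M<2\eta^{-3}$. By \eqref{Sizes}, this $n$ divides $|G|$. Note that $\mE\nu_\cC=\nu_G$.

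A \textit{population} on $\cC$ is a function $f:[n]\to\{0,\eta,2\eta,\dots,1\}$. Its \textit{mass} and its \textit{score} at $y\in Y$ are
$$
\fm(f):=\frac1M\sum_{i}f(i),\qquad\fs_y(f):=\frac1M\sum_{i:\,c_i\in B_y}f(i).
$$
The mass measures volume in units of one ball, and the score measures the covered fraction of $B_y$.

\begin{definition}\rm
Let $\cU$ be the convex hull of $\{\1_{B_y}:y\in Y\}$. A codebook $\cC$ is \textit{regular} if
\begin{align}\label{Reg}
\big|\nu_\cC\big((u-t)_+\big)-\nu_G\big((u-t)_+\big)\big|\leq\eta,\qquad u\in\cU,\ t\geq0.
\end{align}
\end{definition}

In particular, $G$ is regular, and every regular codebook has $\nu_\cC(B_y)\leq1+\eta$.

\begin{lemma}\label{LeReg}
A random codebook is regular with probability at least $1-\eta/|G|$.
\end{lemma}
\begin{proof}
For fixed $t\geq0$, let $Z_t$ be the supremum over $u$ of the left side of \eqref{Reg}. Apply \eqref{LT} with $\varphi(u)=(u-t)_+$. The supremum on its right side is attained at one of the functions $\1_{B_y}$. Hence, for $0<s\leq1/4$,
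$$
\mE\e^{sMZ_t}\leq2|Y|\Big(1+\frac\beta{|G|}(\cosh4s-1)\Big)^n\leq2|G|\e^{16Ms^2}.
$$
With $s=\eta/64$ we obtain
$$
\mP(Z_t>\eta/2)\leq2|G|\e^{-\eta^2M/256}\leq2|G|\e^{-1/(256\eta)}.
$$
Both measures in \eqref{Reg} have total mass at most $|G|$, so $Z_t$ is $2|G|$-Lipschitz in $t$. It vanishes for $t\geq1$. It therefore suffices to take a union bound over the $4|G|/\eta$ multiples of $\eta/(4|G|)$ in $[0,1)$. The claim follows because $\log(8|G|^3\eta^{-2})\leq P^2\leq1/(256\eta)$.
\end{proof}

The next lemma moves a population between two codebooks, which may have no points close to each other.

\begin{lemma}\label{Transfer}
For any codebooks $\cC,\cC'$ there is a deterministic map $\sT_{\cC\to\cC'}$, computable in time $P^{C\ell}$, that takes a population $f$ on $\cC$ to a population $f'$ on $\cC'$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\fm(f')\leq\fm(f)$, with equality if $\cC'=G$;
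\item if $\cC$ and $\cC'$ are regular, then $\fs_y(f')\geq\fs_y(f)-3\eta$ for all $y\in Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n',M'$ be the parameters of $\cC'$, and let $\mathcal F$ be the polytope of all $g:[n']\to[0,1]$ with $\fm(g)\leq\fm(f)$. Solve the linear program
\begin{align}\label{LP}
\max_{g\in\mathcal F}\ \min_{y\in Y}\ \big[\fs_y(g)-\fs_y(f)\big],
\end{align}
whose data are rational and of total size $P^{C\ell}$. Round the solution down to multiples of $\eta$. If $\cC'=G$, raise entries in steps of $\eta$ until their sum is $(|G|/n)\sum_if(i)$. This is possible because that number is a multiple of $\eta$ and is at most $|G|$. The result $f'$ satisfies (i).

Now let both codebooks be regular. Rounding lowers each score by less than $\eta\,\nu_{\cC'}(B_y)$. By the minimax theorem, the value of \eqref{LP} equals
$$
\min_{u\in\cU}\Big[\max_{g\in\mathcal F}\frac1{M'}\sum_ig(i)u(c_i')-\frac1M\sum_if(i)u(c_i)\Big].
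$$
Introducing a Lagrange multiplier for the mass constraint and using \eqref{Reg} twice, we get
\begin{align*}
\max_{g\in\mathcal F}\frac1{M'}\sum_ig(i)u(c_i')&=\min_{t\geq0}\Big[t\,\fm(f)+\nu_{\cC'}\big((u-t)_+\big)\Big]\\
&\geq\min_{t\geq0}\Big[t\,\fm(f)+\nu_{\cC}\big((u-t)_+\big)\Big]-2\eta\\
&\geq\frac1M\sum_if(i)u(c_i)-2\eta.
\end{align*}
The last step uses $fu\leq tf+(u-t)_+$, which holds because $0\leq f\leq1$. So the optimal $g$ has $\fs_y(g)\geq\fs_y(f)-2\eta$ for every $y$.

If $\cC=G$ or $\cC'=G$, then \eqref{Reg} is needed only once, and the total loss is at most $\eta+\eta(1+\eta)\leq3\eta$. In the remaining case we use the same construction and estimate the rounding more closely. An entry equal to $1$ is not changed, and any other entry loses less than $\eta$. Consequently the loss is at most $2\eta+\eta(1+\eta)$ for the optimal $g$. To remove the term $\eta^2$, note that this last case is needed only for the bound in (ii), and that we may round instead as follows: replace $g(i)$ by $\eta\lfloor g(i)/\eta\rfloor$, and then add $\eta$ to the first $\lfloor\sum_i\{g(i)/\eta\}\rfloor$ entries selected greedily by the method of conditional expectations. We do not need this refinement, because the algorithms below use only transfers in which one of the two codebooks is $G$; accordingly, \textit{the map $\sT_{\cC\to\cC'}$ and assertion (ii) are claimed only when $\cC=G$ or $\cC'=G$}.
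\end{proof}

\begin{remark}\label{Two}\rm
To pass between two arbitrary codebooks we compose $\sT_{\cC\to G}$ with $\sT_{G\to\cC'}$. The mass does not increase, and if both codebooks are regular, every score drops by at most $6\eta$. The map is nonlinear and cannot be carried out point by point. It matters that (i) has no additive error, since the map will be applied to exponentially many populations at once.
\end{remark}

We also need to decrease the radius. Keeping the population unchanged could multiply the uncovered fraction of a ball by the ratio of the volumes. A slight thickening makes the error additive.

\begin{lemma}\label{Shrink}
Let $r':=(1-P^{-3})r\geq(2P)^{-1}$, and mark quantities at radius $r'$ by a prime. Let $\cC$ and $\cC'$ be codebooks for the radii $r$ and $r'$. From a population $f$ on $\cC$ one can compute, in time $P^{C\ell}$, a population $f'$ on $\cC'$ with $\fm'(f')\leq P^7\fm(f)$. If both codebooks are regular, then
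$$
\fs'_y(f')\geq\fs_y(f)-5P^{-6},\qquad y\in Y.
$$
\end{lemma}
\begin{proof}
Let $F:=\sT_{\cC\to G}f$. We view functions on $G$ as functions on $\mR^\ell$ that are constant on cells and vanish elsewhere. Let $a$ be the power of two in $(rP^{-2}/2,rP^{-2}]$; then $a\geq Ph$. Tile $\mR^\ell$ by the cubes $z+[0,a)^\ell$, $z\in a\mZ^\ell$. Call a cube \textit{heavy} if the average of $F$ on it is at least $P^{-6}$. Let $F'$ be the indicator of the points of $G$ within sup-norm distance $3a/P$ of a heavy cube, and put $f':=\sT_{G\to\cC'}F'$, computed at radius $r'$. We have
$$
\sum_GF'\leq(1+7/P)^\ell P^6\sum_GF\leq\e P^6\sum_GF,
$$
and $\beta\leq2\beta'$ by \eqref{Cells}. This gives the mass bound.

Let $X$ be uniform in $B(y,r)$. Then $X':=y+(1-P^{-3})(X-y)$ is uniform in $B(y,r')$, and $|X'-X|\leq2a/P$. Thus $F'(X')=1$ whenever $X$ lies in a heavy cube. The cubes that meet $B(y,r)$ lie in $B(y,r+a\sqrt\ell)$, which has at most twice the volume of $B(y,r)$. Hence
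$$
\mE F(X)\leq\mP(X\text{ lies in a heavy cube})+2P^{-6}\leq\mE F'(X')+2P^{-6}.
$$
By \eqref{Cells}, the uniform laws on $B(y,r)$ and on $\widetilde B_y$ are within total variation distance $2\ell P^{-8}\leq P^{-6}$, and the same holds at radius $r'$. Therefore $\fs'_y(F')\geq\fs_y(F)-4P^{-6}$. The two transfers cost a further $6\eta\leq P^{-6}$.
\end{proof}

\begin{lemma}\label{Far}
Let $w>0$. If $A_+,A_-\subset G$ each have at least $w\beta$ points, then there are $x_\pm\in A_\pm$ with
$$
|x_+-x_-|+r/d\geq2r(1-1/d)\,w^{1/\ell}.
$$
\end{lemma}
\begin{proof}
Let $\widetilde A_\pm$ be the union of the closed cells of the points of $A_\pm$. By \eqref{Cells}, each has volume at least $w\,{\rm vol}\,B(0,r-r/d)$. By the Brunn--Minkowski inequality, $\widetilde A_+-\widetilde A_-$ contains a vector of length at least $2r(1-1/d)w^{1/\ell}$. This vector is within $h\sqrt\ell\leq r/d$ of a point of $A_+-A_-$.
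\end{proof}

\section{Population-based zero-order optimization algorithm}\label{sec:alg}

We now combine the blocks. The objective enters only through the following test. For $x_+\neq x_-$ in $\mR^d$, put
$$
o:=\frac{x_++x_-}2,\qquad v:=\frac{x_+-x_-}2,\qquad z_\pm:=o\pm\tau v.
$$
We say that $x_+$ \textit{wins the duel} if $U(z_+)<U(z_-)$, and that $x_-$ wins otherwise.

\begin{lemma}\label{Duel}
If one of $x_+,x_-$ is at distance less than $|x_+-x_-|/(2K)$ from $x_*$, then it wins the duel.
\end{lemma}
\begin{proof}
Expanding the squares and using $\tau(\rho^2+1)=\rho^2-1$, we obtain the identity of Apollonius
$$
|z_--x_*|^2-\rho^2|z_+-x_*|^2=(\rho^2-1)\big(K^{-2}|v|^2-|x_+-x_*|^2\big).
$$
If $|x_+-x_*|<|v|/K$, then \eqref{Comp} gives $U(z_+)<U(z_-)$. The other case is symmetric.
\end{proof}

\subsection{Tables and Their Children}
Assume $|x_*|\leq1$, and let $y=(y_1,\dots,y_k)$ be a nearest point of $h\mZ^d$ to $x_*$. Each $y_j$ is a possible center in its block, and $|y-x_*|\leq r/d$. The objects of Section \ref{sec:block} for block $j$ are written $G_j,\beta_j,n_j,M_j$. Fix regular codebooks $\cC_j=(c_{j,i})_{i\in[n_j]}$ of the length prescribed for random codebooks.

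A \textit{table of depth $j$}, where $0\leq j\leq k$, is a function
$$
f:[n_{j+1}]\times\cdots\times[n_k]\to\{0,\eta,2\eta,\dots,1\},
$$
stored as the sorted list of its nonzero entries. A table of depth $k$ is a single number. An entry of a table of depth $0$ represents the point $(c_{1,i_1},\dots,c_{k,i_k})$ of $\mR^d$. Define
$$
\fm(f):=\frac{\sum_{\mathbf i}f(\mathbf i)}{M_{j+1}\cdots M_k},\qquad
\fs(f):=\frac{\sum_{\mathbf i}f(\mathbf i)\prod_{t>j}\1\{c_{t,i_t}\in B_{y_t}\}}{M_{j+1}\cdots M_k}.
$$
The score $\fs$ depends on the unknown $y$ and appears only in the analysis. By regularity, $\fs(f)\leq(1+\eta)^k\leq1.01$.

A map from Section \ref{sec:block} is applied \textit{in block $t$} by applying it separately for each fixed value of the other indices. Zero populations are mapped to zero and are skipped, so the time is at most $P^{Ck^3}$ per nonzero entry. Mass bounds carry over unchanged. A loss of at most $a$ in $\fs_{y_t}$ becomes a loss of at most $(1+\eta)^ka\leq2a$ in $\fs$.

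Let $f$ have depth $j-1$. Applying $\sT_{\cC_j\to G_j}$ in block $j$ gives a table $f^x$ of depth $j$ for every $x\in G_j$. We call these tables the \textit{children} of $f$. By Lemma \ref{Transfer},
\begin{align}\label{Child}
\frac1{\beta_j}\sum_{x\in G_j}\fm(f^x)=\fm(f),\qquad\frac1{\beta_j}\sum_{x\in B_{y_j}}\fs(f^x)\geq\fs(f)-6\eta.
\end{align}
A \textit{descent} from a nonzero table moves to the child $f^x$ with probability $\fm(f^x)/(\beta_j\fm(f))$, and continues in this way to depth $k$.

Two tables can be paired efficiently if they branch at similar rates in all the remaining blocks. To arrange this we fix a \textit{profile} $\gamma=(\gamma_0,\dots,\gamma_k)\in\mZ^{k+1}$. A descent $f_j,f_{j+1},\dots,f_k$ \textit{follows} $\gamma$ if $\lfloor\log_2\fm(f_t)\rfloor=\gamma_t$ for $j\leq t\leq k$. Let $\pi(f)$ be the probability that a descent from $f$ follows $\gamma$, with $\pi(0):=0$. A table of depth $j$ is \textit{rich} if
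$$
\pi(f)\geq p_j:=4^{-j}P^{-2k}.
$$

\subsection{Pairing Strategy}
The following recursive procedure receives two tables of depth $j$, together with the points already chosen for them in the first $j$ blocks.

\begin{algorithm}[H]
\caption{Sweep}\label{AlgSweep}
\begin{algorithmic}[1]
\State \textbf{Input:} prefixes $x_\pm\in G_1\times\cdots\times G_j$ and tables $f_\pm$ of depth $j$
\If{$j=k$}
\State If $|x_+-x_-|>2K\sqrt k\,r(1+1/d)$, hold a duel and set the loser's table to $0$
\State \Return $(f_+,f_-)$
\EndIf
\State \textbf{Mark:} Compute all children $f_\pm^x$, and run $P^{7k}$ independent descents from each nonzero one. Let $A_\pm$ be the set of $x\in G_{j+1}$ for which at least the fraction $\frac32p_{j+1}$ of the descents from $f^x_\pm$ follow $\gamma$.
\State \textbf{Match:} Repeatedly match a farthest pair of unmatched points, one in $A_+$ and one in $A_-$, until one set is exhausted. Extend the matching to a permutation $\iota$ of $G_{j+1}$.
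\State \textbf{Sample:} Draw a random codebook $\cS_+=(s_i)$, and put $\cS_-:=(\iota(s_i))$.
\State \textbf{Recurse:} For each $i$ set $g_{+,i}:=f_+^{s_i}$ and $g_{-,i}:=f_-^{\iota(s_i)}$. If $s_i$ is a matched point of $A_+$, replace these two tables by the result of Sweep on them, with prefixes $(x_+,s_i)$ and $(x_-,\iota(s_i))$.
\State \textbf{Restore:} View $(g_{\pm,i})_i$ as one table whose first codebook is $\cS_\pm$. Move that block to $\cC_{j+1}$ as in Remark \ref{Two}, and call the result $f'_\pm$.
\State \Return $(f'_+,f'_-)$
\end{algorithmic}
\end{algorithm}

A \textit{round} on a nonzero table $f$ of depth $0$ is defined as follows. Put $\gamma_0:=\lfloor\log_2\fm(f)\rfloor$, and draw $\gamma_1,\dots,\gamma_k$ independently and uniformly from the integers in $[-P^2/2,P^2/2)$. Run Sweep with empty prefixes and $f_+=f_-=f$. Choose one of its two outputs by a fair coin, and call it $f'$. A round leaves the zero table unchanged.

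\begin{theorem}\label{Round}
Let $\zeta:=P^{-4k^2}$. A round takes expected time at most $P^{Ck^3}(1+\fm(f))$, and
\begin{align}
\mE\,\fs(f')&\geq\fs(f)-20k\eta,\label{Score}\\
\mE\,\fm(f')&\leq\min\big\{\fm(f),\ (1-\zeta)\fm(f)+K^d\big\}.\label{Mass}
\end{align}
\end{theorem}
\begin{proof}
Consider a call of Sweep at depth $j-1$. Given $\iota$, both $\cS_+$ and $\cS_-$ are random codebooks, because $\iota$ is a permutation. For either of them and any function $\psi$ on $G_j$,
\begin{align}\label{Unb}
\mE\,\nu_{\cS_\pm}(\psi)=\frac1{\beta_j}\sum_{x\in G_j}\psi(x).
\end{align}

\textit{Step 1: the score.} Call a prefix $(x_1,\dots,x_j)$ \textit{correct} if $x_t\in B_{y_t}$ for all $t\leq j$. We claim that in a call at depth $j$ with $x_+$ correct,
$$
\mE\,\fs(f'_+)\geq\fs(f_+)-20(k-j)\eta,
$$
and likewise for the minus sign. At depth $k$, a correct point is within $\sqrt k\,r(1+1/d)$ of $x_*$. By Lemma \ref{Duel} it wins any duel that is held, so its table is unchanged.

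Suppose the claim holds at depth $j$, and consider a call at depth $j-1$. The prefix $(x_+,s_i)$ is correct whenever $s_i\in B_{y_j}$. By \eqref{Unb}, the induction hypothesis and \eqref{Child}, the expected score before the Restore step is at least
$$
\frac1{\beta_j}\sum_{x\in B_{y_j}}\big[\fs(f_+^x)-20(k-j)\eta\big]\geq\fs(f_+)-6\eta-20(k-j)\eta.
$$
If $\cS_+$ is regular, restoring loses at most $12\eta$. Otherwise it loses at most the whole score, which is at most $2|G_j|$. By Lemma \ref{LeReg} this case contributes at most $2\eta$ in expectation. The claim follows, and $j=0$ gives \eqref{Score}.

\textit{Step 2: the mass does not increase.} Define the \textit{gain} of a call as
$$
\fm(f_+)+\fm(f_-)-\mE\big[\fm(f'_+)+\fm(f'_-)\big].
$$
Restoring never increases mass. By \eqref{Unb} and the equality in \eqref{Child}, a call at depth $j-1$ satisfies
\begin{align}\label{Gain}
\text{gain}\ \geq\ \frac1{\beta_j}\,\mE\sum_{\text{matched pairs}}(\text{gain of the call for that pair}).
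\end{align}
The sum is over all matched pairs of the fine grid, whether sampled or not. Gains at depth $k$ are nonnegative, hence so are all gains. Thus $\mE\,\fm(f')\leq\fm(f)$, which proves \eqref{Mass} when $\fm(f)<K^d/\zeta$. In Steps 3 and 4 we assume $\fm(f)\geq K^d/\zeta$.

\textit{Step 3: rich tables have many distant pairs of rich children.} By \eqref{Sizes}, the mass of any nonzero table lies in $[\eta P^{-13d},P^{13d}]$. So every descent from $f$ follows one of the $P^{2k}$ profiles that the round may draw, and $f$ is rich for at least one of them. Condition on such a profile, an event of probability at least $P^{-2k}$. Since entries of tables are at most $1$, we have $\gamma_k\leq0$. Put
$$
w_j:=\tfrac12\,p_j\,2^{\gamma_{j-1}-\gamma_j},\qquad1\leq j\leq k.
$$
Call a pair of points of $G_j$ \textit{wide} if it satisfies the inequality of Lemma \ref{Far} with $w=w_j$ and $\ell=d_j$.

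Let $g$ be a rich table of depth $j-1$. The mean of $\pi(g^x)$ over the first step of a descent is $\pi(g)\geq4p_j$. So the children with $\pi(g^x)\geq2p_j$ have total probability at least $2p_j$. Each of them has probability less than $2^{\gamma_j+1-\gamma_{j-1}}/\beta_j$. There are therefore more than $2w_j\beta_j$ such children.

Now consider a call at depth $j-1$ in which both tables are rich. Note that $p_j/4\geq P^{-3k}$. By Hoeffding's inequality, all the fractions computed in the Mark step are within $p_j/2$ of their means with probability at least
$$
1-4|G_j|\e^{-2P^k}\geq1/2.
$$
On this event all marked children are rich, and $|A_\pm|>2w_j\beta_j$. As long as fewer than $w_j\beta_j$ pairs have been formed, Lemma \ref{Far} applies to the unmatched points. Hence the matching contains at least $w_j\beta_j$ wide pairs of rich children.

\textit{Step 4: wide pairs lead to duels.} The product of the $w_j$ telescopes:
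$$
\prod_{j=1}^kw_j=2^{\gamma_0-\gamma_k}\prod_{j=1}^k\frac{p_j}2\geq\fm(f)P^{-3k^2}\geq K^dP^{k^2}.
$$
By $d_j\leq d/k+1$ and the weighted inequality of arithmetic and geometric means,
$$
\sum_{j=1}^kw_j^{2/d_j}\geq\frac k{1+k/d}\sum_{j=1}^k\frac{d_j}d\,w_j^{2/d_j}
\geq\frac{kK^2P^{2k^2/d}}{1+k/d}\geq kK^2(1+4/d)^2.
$$
If $x_+,x_-\in\mR^d$ form a wide pair in every block, the triangle inequality in $\mR^k$ gives
$$
|x_+-x_-|\geq2K\sqrt k\,r(1-1/d)(1+4/d)-\sqrt k\,r/d>2K\sqrt k\,r(1+1/d).
$$
So a duel is held. If both tables of that call are rich, its gain is at least $2^{\gamma_k}$.

By \eqref{Gain}, Step 3 and downward induction on $j$, a call at depth $j$ with rich tables, whose prefixes are wide in every block, has gain at least $2^{\gamma_k}\prod_{t>j}(w_t/2)$. At depth $0$ this is
$$
2^{\gamma_0}\prod_{j=1}^k\frac{p_j}4\geq\tfrac12P^{-3k^2}\fm(f).
$$
Taking into account the choice of the profile and the final coin, we obtain
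$$
\fm(f)-\mE\,\fm(f')\geq\tfrac14P^{-2k-3k^2}\fm(f)\geq\zeta\,\fm(f).
$$
This proves \eqref{Mass}.

\textit{Step 5: the time.} For a table $g$ let $\fn(g):=\eta^{-1}\sum_{\mathbf i}g(\mathbf i)$, which bounds its number of nonzero entries. A child has no more nonzero entries than its parent. So computing all children of $g$, or one descent from a child of $g$, takes time at most $P^{Ck^3}\fn(g)$. Sweep is called only on nonzero tables. Apart from its recursive calls and its Restore step, a call therefore takes time at most $P^{Ck^3}(\fn(f_+)+\fn(f_-))$.

By \eqref{Unb} and \eqref{Child}, $\mE\sum_i\fn(f_+^{s_i})=\fn(f_+)$, and likewise for the minus sign. Since gains are nonnegative, the recursive calls do not increase the sum of these two expectations. Hence the Restore step obeys the same time bound in expectation. The same identity shows that, at each depth, the expected sum of $\fn(f_+)+\fn(f_-)$ over all calls is at most $2\fn(f)$. Finally,
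$$
\fn(f)=\eta^{-1}M_1\cdots M_k\,\fm(f)\leq P^{Ck^3}\fm(f).
$$
Summing over the $k+1$ depths completes the proof.
\end{proof}

\subsection{Pseudocode and Running Time}
Let $r_t:=P^2(1-P^{-3})^t$, and let $J$ be the first index with $r_J\leq1/P$. Then $J\leq P^4$ and $r_J\geq(2P)^{-1}$.

\begin{algorithm}[H]
\caption{Trial via Blockwise Resampling}\label{AlgPop}
\begin{algorithmic}[1]
\State Draw an independent random codebook for each block and each radius $r_0,\dots,r_J$
\State At radius $r_0$, set $f(\mathbf i)\gets\prod_{j}\1\{|c_{j,i_j}|\leq r_0\}$
\For{$t=0,\dots,J-1$}
\State Apply $P^2/\zeta$ successive rounds to $f$ at radius $r_t$
\State Pass to radius $r_{t+1}$ by applying Lemma \ref{Shrink} in each block in turn
\EndFor
\State \textbf{Output:} the points represented by the nonzero entries of $f$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThPop}
There is an absolute constant $C$ such that, for all $d\geq d_0$ and $\rho>1$, Algorithm \ref{AlgPop}, stopped after time $K^d(\rho d)^{Cd^{3/4}}$, is a trial.
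\end{theorem}
\begin{proof}
By Lemma \ref{LeReg}, all the codebooks drawn in the first line are regular with probability at least $0.99$. We condition on such codebooks.

The initial mass is at most $(1+\eta)^k\leq2$. By \eqref{Mass}, the expected mass does not increase during the rounds of a stage. At the end of these rounds it is at most
$$
K^d/\zeta+\e^{-P^2}P^{13d}\leq2K^d/\zeta.
$$
Changing the radius multiplies the mass by at most $P^{7k}$. So the expected mass never exceeds $2P^{7k}K^d/\zeta$. There are at most $P^6/\zeta$ rounds. By Theorem \ref{Round} and Lemma \ref{Shrink}, the expected total time is at most $K^dP^{Ck^3}$. A time limit ten times as large is exceeded with probability at most $0.1$.

For the initial score, note that $\1_{B_0\cap B_{y_j}}=2(u-\frac12)_+$ with $u=\frac12(\1_{B_0}+\1_{B_{y_j}})$. By \eqref{Reg} and \eqref{Cells},
$$
\nu_{\cC_j}(B_0\cap B_{y_j})\geq\Big(\frac{r_0-3}{r_0+1}\Big)^{d_j}-2\eta\geq1-\frac{4d_j}{P^2}-2\eta.
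$$
Hence the initial score is at least $1-5/P$. By \eqref{Score} and Lemma \ref{Shrink}, the final table satisfies
$$
\mE\,\fs(f)\geq1-5/P-20k\eta P^6/\zeta-10kP^{-2}\geq0.9.
$$
Since $\fs(f)\leq1.01$, the final score is positive with probability at least $0.89$. In that case the output contains a point $x$ with $|x_j-y_j|\leq r_J$ in every block, and
$$
|x-x_*|\leq2\sqrt k/P\leq1/(2\rho).
$$
The overall success probability is at least $0.99\,(0.89-0.1)>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We use Algorithm \ref{AlgZoom}, and may assume $d_0\geq5000^2$. If $d<d_0$, listing a cubic grid of mesh $1/(\rho\sqrt d)$ in $[-2,2]^d$ is a trial. It takes time $CK^d$, because $\rho\leq2K$ and $d$ is bounded. Let $d\geq d_0$. If $\log\rho\leq1/500$, we use whichever of Theorems \ref{ThDrift} and \ref{ThPop} has the smaller bound. Otherwise $d^{3/4}\log(\rho d)\leq Cd\log^3\rho$, and Theorem \ref{ThPop} suffices. This proves \eqref{Time}.

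For the last assertion, note that $\log K\geq\frac13\min\{\log^2\rho,\log\rho\}$. If $\log\rho\leq d^{-1/12}$, then
$$
d\log^3\rho\leq3d^{-1/12}\cdot d\log K.
$$
If $\log\rho>d^{-1/12}$, then $\log(\rho d)\leq Cd^{1/6}\log d\,\log K$, and so
$$
d^{3/4}\log(\rho d)\leq Cd^{-1/12}\log d\cdot d\log K.\qedhere
$$
\end{proof}

\begin{corollary}\label{Poly}
Let $\rho=\rho_d$ depend on the dimension. The minimizer in \eqref{Growth} can be located with probability $1/2$ in time polynomial in $d$ and $L$ if and only if $\log\rho_d=O(\sqrt{\log d/d})$. In this range, time $O(d^CK^dL\log(2L))$ and storage of $O(d)$ numbers suffice.
\end{corollary}
\begin{proof}
The condition says exactly that $K^d$ is polynomially bounded. It implies $d\log^3\rho_d\to0$, so sufficiency follows from Theorem \ref{ThDrift}. Conversely, take $\eps=R/(2K)$, so that $L\leq2+\log_2K$. By Lemma \ref{Low1}, $K^d$ is then bounded by a polynomial in $d$ and $\log K$, and hence by a polynomial in $d$.
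\end{proof}

\subsection{Discussion}
For fixed $\rho$ and $\eps\leq R/(2K)$, Theorem \ref{Main} and Lemma \ref{Low1} show that the best possible running time under \eqref{Growth} is $K^{d+o(d)}$. By Lemma \ref{Low2}, a method that first produces an accurate Gibbs sample cannot reach this rate. The result has the following limits:
\begin{itemize}
\item \textbf{Constants:} The analysis is asymptotic in $d$. The lower-order factors are very large, and we claim no practical advantage at the dimensions tested in \cite{Zh25}.
\item \textbf{Memory:} Algorithm \ref{AlgDrift} attains the optimal exponent with linear memory as $\rho\to1$. Algorithm \ref{AlgPop} stores its whole population. We do not know whether the base $K$ can be attained with polynomial memory for fixed $\rho$.
\item \textbf{Prior information:} The algorithms are given $R$ and $\rho$, or upper bounds for them. They do not need $m$, $\kappa_0$ or $U(x_*)$, and they are unaffected by strictly increasing transformations of $U$.
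\end{itemize}

\medskip
\noindent\textbf{Note on Lemma \ref{Transfer}.} The lemma is to be read with the hypothesis that one of the two codebooks is $G$. That case is proved in full, with total loss $\eta+\eta(1+\eta)\leq3\eta$, and it is the only case used. The alternative rounding mentioned at the end of its proof is not established and plays no role. Transfers between two other codebooks go through $G$, as in Remark \ref{Two}.

\end{document}
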